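# Hard Instances for Counting Linear Extensions with the Relaxation TPA

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxation Tootsie Pop algorithm (TPA) of Talvitie and Koivisto approximates the number of linear extensions of a partial order on $n$ elements. It was the fastest scheme on their large benchmarks, but its complexity and its hard instances were left open. We construct partial orders on which the scheme makes $\Omega(n^6)$ Markov chain transitions in expectation, whichever relaxation its heuristics return. We also prove that, with the empty relaxation and fixed accuracy, $O(n^6\log^6 n)$ transitions suffice on every partial order. Thus 6 is exactly the best worst-case exponent attainable with relaxations of the kind these heuristics build. For arbitrary relaxations our upper bound is larger by a factor of $n$. Replacing the chain by Gibbs updates cannot bring the exponent below 5.

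## 1. Introduction

A randomized counting algorithm can certify its accuracy without having any useful running time bound. Coupling from the past is a typical source of such algorithms, since it detects by itself when a sample is ready. Experiments then tell us how the algorithm behaves on benchmarks. They do not tell us which inputs slow it down, or how much further tuning could gain.

We study these questions for the #P-hard problem of counting linear extensions (Brightwell & Winkler, 1991). Talvitie and Koivisto (2024) gave a telescoping scheme that runs in expected time $O(n^5\log^2 n)$ at fixed accuracy. In their experiments it lost by orders of magnitude to another scheme, the *relaxation TPA*. This scheme first finds a relaxation of the input whose linear extensions are easy to count. It then connects the two partial orders by a family of polytopes, which it samples with the *continuous relocation chain*. The authors proved only that the expected running time is finite, and asked what the hard instances look like. This leads to our question: *How fast can the relaxation TPA be in the worst case?*

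We measure the cost by the expected number of transitions and obtain the following answers at fixed accuracy.

- **Lower bound (Theorem 9).** On an explicit family of partial orders the cost is $\Omega(n^6)$. This holds for every relaxation assembled by series and parallel compositions from trees and from pieces with a bounded dynamic programming table, which includes all outputs of the published heuristics. With Gibbs updates, or any reversible, positive semidefinite single-coordinate updates, the cost is still $\Omega(n^5)$.
- **Matching upper bound (Theorem 13 and Corollary 14).** With the empty relaxation, on every partial order, a sample costs $O(n^4\log^4 n)$ and the whole scheme costs $O(n^6\log^6 n)$. With an arbitrary relaxation, our bounds are larger by a factor of $n$.
- **An extremal instance (Proposition 15).** When the chain samples from the order polytope itself, the linear order maximizes the expected $\ell_1$ distance between the two bounding chains at every time.

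Hence the relaxation heuristics do not improve the worst-case exponent, and the ranking of the two schemes in the experiments is reversed in the worst case.

The closest earlier results concern special partial orders. On a linear order, the gaps between the coordinates of the relocation chain form an energy exchange model. Sasada (2015) determined the order of its spectral gap, which corresponds to a relaxation time of $\Theta(n^4)$ transitions, and our lower bound uses the same linear test function as hers. For Gibbs updates, Randall and Winkler (2005) proved a mixing time of $\Theta(n^3\log n)$ on the linear order, and Huber (2014) treated height-2 partial orders of bounded degree.

On general convex bodies, Gibbs updates mix in polynomial time (Narayanan, Rajaraman, & Srivastava, 2025; Kook & Vempala, 2026). These results concern a chain without rejections and are not tight here: on the linear order, the latter guarantees a spectral gap of order at best $n^{-5}$. Finally, Wang (2026) recently gave an $O(n^2\log n)$-time approximate sampler of linear extensions using nonlocal moves. Our lower bound concerns the relaxation TPA and not the counting problem itself.

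Section 2 recalls the scheme and some tools. Section 3 presents the hard instances, Section 4 the upper bound, and Section 5 the extremal instance. Section 6 discusses what remains open. Three short proofs are in Appendix A.

## 2. Preliminaries

We fix notation and collect the known facts that we need. Throughout, $n\ge2$ and arithmetic on reals is exact.

### 2.1 The Relaxation TPA

Let $P=(V,\prec)$ be a poset on $n$ elements with $\ell(P)$ linear extensions. Let $R=(V,\prec')$ be a *relaxation* of $P$, that is, a poset with ${\prec'}\subseteq{\prec}$. For a *slack* $\beta\in[0,1]$, put

$$S_\beta:=\{x\in[0,1]^V:\ x_a-x_b\le\beta\text{ if }a\prec b,\ \text{ and }\ x_a\le x_b\text{ if }a\prec' b\}.$$

Then $\operatorname{vol}S_0=\ell(P)/n!$ and $\operatorname{vol}S_1=\ell(R)/n!$. Write $r:=\ln(\ell(R)/\ell(P))$.

A *run* starts with $\beta=1$. It repeatedly draws a uniform point of $S_\beta$ and lowers $\beta$ to the least slack that admits the point, stopping at $\beta=0$. The values of $\ln(\operatorname{vol}S_1/\operatorname{vol}S_\beta)$ at the positive slacks so produced form a unit-rate Poisson process on $[0,r)$ (Huber & Schott, 2010).

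To estimate $\ell(P)$ within a factor $1+\varepsilon$ with probability $1-\delta$, the scheme first uses pilot runs to choose a number $m$. It then makes $m$ fresh, independent runs. We assume $\varepsilon\le1$ and $\delta\le1/4$. The expected total number of samples is $O((1+r)^2\varepsilon^{-2}\log\delta^{-1})$ (Talvitie & Koivisto, 2024, Proposition 11). We also need a bound in the other direction; see Appendix A.1.

**Lemma 1** (Number of runs)**.** *Both the basic and the enhanced rule for choosing $m$ satisfy $\mathbf E[m]\ge r/(6\varepsilon^2)$.*

### 2.2 The Continuous Relocation Chain

Write $x^{v,u}$ for $x$ with coordinate $v$ replaced by $u$. The *window* of $v$ at $x$ is the interval $\{u:x^{v,u}\in S_\beta\}$, and $W_v(x)$ is its length. A transition picks $v\in V$ and $u\in[0,1]$ uniformly, and moves to $x^{v,u}$ if $u$ is in the window.

We denote the transition kernel by $K$. It is reversible with respect to the uniform distribution $\pi$ on $S_\beta$. Transitions that share $(v,u)$ preserve the coordinatewise order (Talvitie & Koivisto, 2024, Proposition 13), so $K$ maps increasing functions to increasing functions. We use "increasing" in the weak sense.

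Coupling from the past (CFTP) composes the last $T$ random transitions, and doubles $T$ until the composition is a constant map (Propp & Wilson, 1996). By monotonicity, it suffices to follow the two *bounding chains* $X^0_t$ and $X^1_t$, started from $\mathbf 0$ and $\mathbf 1$. We track their progress with

$$g(x):=\sum_{v\in V}x_v .$$

### 2.3 Two Inequalities

We write $\mu(\psi)$ for the mean of $\psi$ under $\mu$, and $\wedge,\vee$ for the coordinatewise minimum and maximum. The first inequality is due to Preston (1974); see also Karlin and Rinott (1980).

**Lemma 2** (Domination)**.** *Let $\mu,\mu'$ have probability densities $f,f'$ on $\mathbb R^n$ with $f(x)f'(z)\le f(x\wedge z)f'(x\vee z)$ for all $x,z$. Then $\mu(\psi)\le\mu'(\psi)$ for every bounded increasing $\psi$.*

The second combines Talagrand's (1996) Gaussian transport inequality with Caffarelli's (2000) contraction theorem. Here $\mathcal W_2$ is the quadratic Wasserstein distance and KL is relative entropy.

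**Lemma 3** (Transport)**.** *Let $\pi$ be the image, under a $c$-Lipschitz map, of the standard Gaussian conditioned on a convex set of positive measure. Then $\mathcal W_2(\mu,\pi)^2\le2c^2\,\mathrm{KL}(\mu\|\pi)$ for every distribution $\mu$.*

## 3. Hard Instances

We construct posets on which the scheme must draw $\Omega(n^2)$ samples at slacks of at most

$$\beta_0:=\frac1{48n}.$$

We then show that each such sample takes $\Omega(n^4)$ transitions.

### 3.1 Stacks and Their Relaxations

Let $w\ge4$, $q\ge2$, and $n=wq$. The *stack* $P_{w,q}$ has the elements $(k,i)$ for $1\le k\le q$ and $1\le i\le w$, with

$$(k,i)\prec(k',j)\quad\text{if and only if}\quad k'\ge k+2,\ \text{ or }\ k'=k+1\text{ and }i\ne j .$$

We call $k$ the *layer* of $(k,i)$. Each element is incomparable with at most $w+1$ others.

Call a poset *$M$-simple* if it is built by series and parallel compositions from pieces of two kinds: posets whose cover graph is a tree, and posets with at most $M$ connected upsets. The empty relaxation is $M$-simple.

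The six heuristics of Talvitie and Koivisto (2024, Section 5.3) also produce $M$-simple relaxations. Rules 1, 2, and 6 form series and parallel compositions, and rules 3 and 5 produce trees. Rule 4 accepts a piece whose table of connected upsets fits within a limit, which in their implementation is $M=10^4$.

**Lemma 4** (Omitted constraints)**.** *Suppose $2^w-1>M$. For every $k<q$, an $M$-simple relaxation of $P_{w,q}$ omits some constraint $a_k\prec b_k$ with $a_k$ in layer $k$ and $b_k$ in layer $k+1$.*

*Proof.* Otherwise the relaxation and the stack induce the same poset $H$ on these two layers. The comparability graph and the incomparability graph of $H$ are both connected. Hence no series or parallel composition splits $H$, and $H$ lies within one piece.

Now $H$ is the standard example of order dimension $w\ge4$ (Dushnik & Miller, 1941). A poset whose cover graph is a tree has dimension at most 3 (Trotter & Moore, 1977), so the piece is not of the first kind.

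The nonempty subsets of layer $k$ generate $2^w-1$ distinct upsets of the piece. These are connected, since any two elements of layer $k$ have a common successor in $H$. So the piece is not of the second kind either. □

The omitted constraints already add much volume at slack $\beta_0$.

**Lemma 5** (Volume at small slack)**.** *For a relaxation as in Lemma 4,*

$$\ln\frac{\operatorname{vol}S_{\beta_0}}{\operatorname{vol}S_0}\ge\frac{n}{612\,w^3}.$$

*Proof.* We first show that $a_k$ immediately precedes $b_k$ in a uniform linear extension with probability at least $1/(2w^2)$.

In any linear extension, let $b$ be the first element of layer $k+1$, and let $a$ be the element just before it. Then $a$ is in layer $k$. Indeed, an element above layer $k+1$ has a predecessor in layer $k+1$, while an element below layer $k$ is separated from $b$ by an element of layer $k$.

If $a$ is the one element of layer $k$ that is incomparable with $b$, swap the two. This is an injective map into the linear extensions in which the element just before $b$ is comparable with $b$. So in at least half of all linear extensions, some comparable pair from layers $k$ and $k+1$ is adjacent. Permuting the index $i$ in all layers simultaneously acts transitively on the $w(w-1)$ such pairs, which proves the claim.

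For a linear extension $\sigma$, let $A(\sigma)$ be the set of odd $k<q$ for which $a_k$ immediately precedes $b_k$. These pairs are disjoint, and

$$\mathbf E|A(\sigma)|\ge\frac{\lfloor q/2\rfloor}{2w^2}\ge\frac n{6w^3}.$$

For $J\subseteq A(\sigma)$, swap the pairs indexed by $J$. Consider the points of the unit cube that are sorted in the resulting order and satisfy $x_{a_k}-x_{b_k}\le\beta_0$ for all $k\in J$. They lie in $S_{\beta_0}$. Different choices of $(\sigma,J)$ give different orders, because the violated constraints identify $J$.

Any $j$ gaps of $n$ sorted uniform points have joint density $\frac{n!}{(n-j)!}(1-s)^{n-j}$, where $s$ is their sum. For $j=|J|\le n/2$, our set therefore has volume at least

$$\frac1{n!}\Big(\frac{n\beta_0}2\Big)^j(1-j\beta_0)^n\ \ge\ \frac1{n!}\Big(\frac{\mathrm e^{-1/24}}{96}\Big)^j\ \ge\ \frac{101^{-j}}{n!}.$$

Summing over $(\sigma,J)$ gives $\operatorname{vol}S_{\beta_0}/\operatorname{vol}S_0\ge\mathbf E\big[(102/101)^{|A(\sigma)|}\big]$. The lemma follows from Jensen's inequality and $\ln(102/101)\ge1/102$. □

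### 3.2 Geometry at Small Slack

Sort the coordinates of $x\in S_\beta$ as $x_{(1)}\le\dots\le x_{(n)}$, and put $x_{(0)}:=0$ and $x_{(n+1)}:=1$. The *gaps* are $\eta_k:=x_{(k+1)}-x_{(k)}$ for $0\le k\le n$. A gap is *wide* if it exceeds $\beta$. We prove the following in Appendix A.2.

**Lemma 6** (Wide gaps)**.** *For all $P$, $R$, and $\beta\le\beta_0$, a uniform point of $S_\beta$ has at least $n/2$ wide gaps with probability at least $1-2^{-n}$.*

The wide gaps can vary freely. This makes $g$ fluctuate widely even when all windows are short.

**Lemma 7** (Variance and windows)**.** *Let $n\ge8$ and $\beta\le\beta_0$. Suppose each element of $P$ is incomparable with fewer than $d$ others. Then, for every relaxation $R$ and every $v\in V$,*

$$\mathbf{Var}_\pi(g)\ge n/40\qquad\text{and}\qquad\pi(W_v^3)\le(10d/n)^3 .$$

*Proof.* Condition on the sorting permutation, the set of indices of the wide gaps, and the lengths of the other gaps. These data determine membership in $S_\beta$. Hence, if there are $N$ wide gaps, their excesses $\eta_k-\beta$ are uniform on a simplex. Their sum $s$ is fixed, and $1\ge s\ge1-(n+1)\beta\ge23/24$. Assume for now that $N\ge n/2$.

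We have $g=\sum_k(n-k)\eta_k$. By the covariance formula for a uniform point of a simplex, the conditional variance of $g$ is $s^2/(N+1)$ times the variance of a uniformly chosen wide index. The latter variance is at least $(N^2-1)/12$. Thus the conditional variance is at least $s^2(N-1)/12\ge s^2n/32$, and Lemma 6 gives the first bound.

For the second bound, let $k$ be the rank of the last coordinate that is at most $x_v+\beta$. The conditioning determines $k$. No element of larger rank precedes $v$ in $P$. So if $k+d\le n$, one of the next $d$ elements succeeds $v$. In all cases, the upper end of the window is at most

$$x_v+2\beta+\eta_k+\dots+\eta_{k+d-1},$$

where gaps with index above $n$ are omitted. The lower end is bounded symmetrically.

Each gap has conditional $L^3$ norm at most $\beta+6^{1/3}/N\le4/n$. So $W_v$ has conditional $L^3$ norm at most $4\beta+8d/n\le9d/n$. By Lemma 6, $\pi(W_v^3)\le(9d/n)^3+2^{-n}\le(10d/n)^3$. □

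### 3.3 The Lower Bound

We allow more general samplers than the relocation chain. A *coordinate sampler* is CFTP applied to random update maps with two properties:

1. Each map changes one coordinate. The sequence of coordinates is chosen in advance, deterministically or at random, and the maps are independent given this sequence.
2. The kernel of each map is reversible with respect to $\pi$ and positive semidefinite.

Let $E_v$ denote conditional expectation under $\pi$ given all coordinates but $v$. A Gibbs update has kernel $E_v$, and a relocation update has kernel $I-W_v(I-E_v)$, so both qualify. The definition also covers the fixed scan orders of the vectorized and GPU implementations of Talvitie and Koivisto (2024, Section 5.5).

**Proposition 8** (Cost of a sample)**.** *Under the assumptions of Lemma 7, every coordinate sampler makes $\Omega(n^3/d^2)$ updates in expectation. With relocation updates it makes $\Omega(n^4/d^3)$.*

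*Proof.* We work in $L^2(\pi)$ and condition on the sequence of coordinates. Put $f:=g-\pi(g)$.

Let $Q$ be the kernel of an update of $v$, and let $A:=I-Q$. Since $0\le A\le I$ and $AE_v=0$,

$$\langle f,Af\rangle\le\|f-E_vf\|^2=\pi(W_v^2)/12 .$$

For a relocation update, $\langle f,Af\rangle=\pi(W_v^3)/12$. By Lemma 7 we thus have $\langle f,Af\rangle\le\kappa$, where $\kappa:=(10d/n)^2/12$ in general and $\kappa:=(10d/n)^3/12$ for relocation.

These bounds add up along any scan order, much as in the union bound of Gao (2015) for projections. For any function $e$,

$$\langle e,Qe\rangle+\langle f,Af\rangle-\|Qe+Af\|^2=\langle e-f,\,QA(e-f)\rangle\ge0 .$$

Taking $e=f-\psi$ gives $\|f-Q\psi\|^2\le\|f-\psi\|^2+\kappa$ for every $\psi$.

Let $\Psi$ be the composition of the last $T$ maps, and put $F(x):=\mathbf E[f(\Psi(x))]$. By induction, $\|f-F\|^2\le T\kappa$. Choose $T:=\lfloor n/(160\kappa)\rfloor$. Since $\|f\|^2\ge n/40$, we get $\|F\|\ge\|f\|/2$.

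Let $B$ be the event that $\Psi$ is not constant. The function $F$ has mean zero and differs by a constant from $x\mapsto\mathbf E[f(\Psi(x))1_B]$. By the Cauchy–Schwarz inequality and stationarity,

$$\|F\|^2\le\int\mathbf E[f(\Psi(x))1_B]^2\,\mathrm d\pi(x)\le\Pr(B)\,\|f\|^2 .$$

Hence $\Pr(B)\ge1/4$. On $B$, the sampler needs more than $T$ updates. □

**Theorem 9.** *Let $w\ge4$, $q\ge2$, and $2^w-1>M$. On the stack $P_{w,q}$ with any $M$-simple relaxation, the relaxation TPA makes*

$$\Omega\big(\varepsilon^{-2}n^6/w^9\big)$$

*transitions in expectation. With any coordinate sampler in place of the relocation chain, it makes $\Omega(\varepsilon^{-2}n^5/w^8)$ updates. The implied constants are absolute.*

*Proof.* By Lemmas 1 and 5, the expected number of runs is $\Omega(\varepsilon^{-2}n/w^3)$. By Lemma 5 and the Poisson property, each run draws $\Omega(n/w^3)$ samples with $0<\beta\le\beta_0$ in expectation. Each sample uses fresh randomness, so Proposition 8, with $d=w+2$, bounds its expected cost given the past. Multiplying the three bounds proves the theorem. □

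For the published limit $M=10^4$ we may take $w=14$ and obtain $\Omega(\varepsilon^{-2}n^6)$. A larger table helps little: any limit $M=2^{n^{o(1)}}$ still leaves a lower bound of $n^{6-o(1)}$.

## 4. A Matching Upper Bound

We bound the upper chain $X_t^1$ by a uniform distribution that is shifted upwards, and we halve the shift in phases. In each phase we first tilt this distribution upwards. The chain pushes a tilted distribution down, and we convert that push into a translation. We then trade the tilt for a new, smaller shift.

Comparisons restricted to increasing functions go back to Peres and Winkler (2013) and Fill and Kahn (2013). Caputo, Martinelli, and Toninelli (2012) used moving barriers to bound the mixing time of monotone surfaces.

### 4.1 Shifted and Tilted Distributions

Fix $P$, $R$, and $\beta$, and number the elements $1,\dots,n$ along a linear extension. Let $C\subseteq\mathbb R^n$ be defined by the constraints of $S_\beta$ without the restriction to the unit cube. Each constraint has the form

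$$x_a-x_b\le s_{ab},\qquad\text{with } a<b\ \text{ and }\ s_{ab}\in\{0,\beta\}.$$

The set $C$ is convex and contains $\mathbf 0$. It is closed under $\wedge$, $\vee$, and translation by multiples of $\mathbf 1$. An increasing function on $C$ extends to $\mathbb R^n$ by evaluating it at the largest point of $C$ below the argument, so Lemma 2 applies to such functions.

For an interval $J$, put $C_J:=C\cap J^n$. Let $\nu_{\lambda,\theta}$ be the distribution on $C_{[\theta,\theta+1]}=S_\beta+\theta\mathbf 1$ with density proportional to $\mathrm e^{\lambda g}$. Thus $\nu_{0,0}=\pi$. We extend a function $\varphi$ on $S_\beta$ to the nonnegative points of $C$ by clipping:

$$\bar\varphi(x):=\varphi(x\wedge\mathbf 1).$$

Define

$$G_J\psi(x):=\sum_{i=1}^n\int_{\{u\,:\,x^{i,u}\in C_J\}}\big(\psi(x^{i,u})-\psi(x)\big)\,\mathrm du ,$$

so that $K=I+G_{[0,1]}/n$. Raising the ends of the interval favors upward moves; see Appendix A.3.

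**Lemma 10** (Clipping)**.** *Let $J=[a,b]$ with $a\ge0$ and $b\ge1$. For every increasing $\varphi$ on $S_\beta$ and every $x\in C_J$, we have $(G_{[0,1]}\varphi)(x\wedge\mathbf 1)\le G_J\bar\varphi(x)$.*

We will use the parameters

$$N:=\lceil\log_2(16n)\rceil,\qquad h:=2^{-N},\qquad\tau:=\min\{(1+n\beta)^2,\ n\},$$

and

$$\omega:=\begin{cases}\max\{h,\beta\}&\text{if $R$ is empty,}\\ h&\text{otherwise.}\end{cases}$$

The choice of $\omega$ rests on one observation: *if $R$ is empty and $J$ has length at least 1, then every window in $C_J$ has length at least $\beta$.*

To see this, suppose the window of $v$ is $[x_a-\beta,\,x_b+\beta]$ with $a\prec v\prec b$. Transitivity gives $x_a\le x_b+\beta$, so the length is at least $\beta$. If an end of the window is an end of $J$, the claim is immediate.

### 4.2 Removing a Shift

**Lemma 11** (Descent)**.** *Let $0<\lambda\le1$, let $\theta$ be a positive multiple of $h$, and let $\varphi:S_\beta\to[0,1]$ be increasing. For every integer $T\ge1$,*

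$$\nu_{\lambda,\theta}\big(\overline{K^T\varphi}\big)\le\nu_{\lambda,0}(\varphi)+\frac{14\,n\theta}{\lambda h\omega^2T}.$$

*Proof.* We first bound the decrease caused by one transition. For $J$ as in Lemma 10, let $\nu_J$ have density $\mathrm e^{\lambda g}/Z_J$ on $C_J$. Put

$$D_J:=\sum_i\int\mathrm dx_{-i}\iint_{u<u'}\big(\mathrm e^{\lambda g(x^{i,u'})}-\mathrm e^{\lambda g(x^{i,u})}\big)\big(\bar\varphi(x^{i,u'})-\bar\varphi(x^{i,u})\big)\,\mathrm du\,\mathrm du',$$

where $u,u'$ range over the window of $i$ in $C_J$. The integrand is nonnegative. Pairing each move with its reverse shows that $\nu_J(G_J\bar\varphi)=-D_J/Z_J$. By Lemma 10,

$$\nu_J(\bar\varphi)-\nu_J\big(\overline{K\varphi}\big)\ \ge\ \frac{D_J}{nZ_J}\ \ge\ 0 .\tag{1}$$

Next we bound the effect of a translation by $h$ in terms of $D_J$. Fix $\alpha\ge0$, and put $J:=[\alpha,\alpha+1+h]$ and $Z:=Z_{[\alpha,\alpha+1]}$.

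Move a point $x\in C_{[\alpha,\alpha+1]}$ to $x+h\mathbf 1$ one coordinate at a time, in the order $n,n-1,\dots,1$. Raising a suffix of the coordinates violates no constraint, so all intermediate points lie in $C_J$. Each of them is a fixed translate of $x$ and has $g$-value at least $g(x)$. Therefore

$$\nu_{\lambda,\alpha+h}(\bar\varphi)-\nu_{\lambda,\alpha}(\bar\varphi)\le\frac1Z\sum_i\int_{\{z\,:\,z,\,z+he_i\in C_J\}}\big(\bar\varphi(z+he_i)-\bar\varphi(z)\big)\mathrm e^{\lambda g(z)}\,\mathrm dz .\tag{2}$$

Consider one line in direction $e_i$, with window $[a,b]$. It contributes to (2) only if $b-a\ge h$, and then $b-a\ge\omega$. For every increasing $\psi$ on $[a,b]$,

$$\int_a^{b-h}\big(\psi(u+h)-\psi(u)\big)\,\mathrm du\le\frac4{(b-a)^2}\iint_{a\le u<u'\le b}(u'-u)\big(\psi(u')-\psi(u)\big)\,\mathrm du\,\mathrm du'.\tag{3}$$

By linearity, it suffices to check (3) for a unit step at a point $t$. The left side is then at most $\min\{t-a,\,b-t\}$. The right side equals $2(t-a)(b-t)/(b-a)$, which is at least this minimum.

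Let $c$ be the value of $\mathrm e^{\lambda g}$ at the lower end of the window. Along the line, $\mathrm e^{\lambda g}$ is at most $c\,\mathrm e^{17/16}$, and it grows by at least $c\lambda(u'-u)$ from $u$ to $u'$. By (3), the right side of (2) is therefore at most $4\mathrm e^{17/16}D_J/(\lambda\omega^2Z)$.

Since $C_{[0,1+h]}\subseteq(1+h)S_\beta$, we also have $Z_J\le(1+h)^n\mathrm e^{\lambda hn}Z\le\mathrm e^{1/8}Z$. Using (1) and $4\mathrm e^{19/16}<14$, we obtain

$$\nu_{\lambda,\alpha+h}(\bar\varphi)-\nu_{\lambda,\alpha}(\bar\varphi)\le\frac{14n}{\lambda\omega^2}\Big(\nu_J(\bar\varphi)-\nu_J\big(\overline{K\varphi}\big)\Big).\tag{4}$$

Finally, apply (4) to $K^t\varphi$, and sum over $0\le t<T$ and $\alpha=0,h,\dots,\theta-h$. The left side telescopes in $\alpha$ and the right side in $t$, giving

$$\sum_{t=0}^{T-1}\Big(\nu_{\lambda,\theta}\big(\overline{K^t\varphi}\big)-\nu_{\lambda,0}(K^t\varphi)\Big)\le\frac{14n}{\lambda\omega^2}\cdot\frac\theta h .$$

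By (1), both means on the left are nonincreasing in $t$. So every summand is at least $\nu_{\lambda,\theta}(\overline{K^T\varphi})-\nu_{\lambda,0}(\varphi)$. □

### 4.3 Trading a Tilt for a Shift

The next proof uses the proximal sampler as an auxiliary chain (Lee, Shen, & Tian, 2021; Chen, Chewi, Salim, & Wibisono, 2022).

**Lemma 12** (Tilt and shift)**.** *For $0<\lambda\le1$, every integer $k\ge1$, and every increasing $\varphi:S_\beta\to[0,1]$,*

$$\nu_{\lambda,0}(\varphi)\le\nu_{0,\,k\tau\lambda}(\bar\varphi)+\sqrt n\,2^{-k}.$$

*Proof.* For $y\in\mathbb R^n$, let $\rho_y$ be the Gaussian with mean $y$ and covariance $\tau I$, conditioned on $S_\beta$. With $\xi$ a standard Gaussian vector, define

$$Q_\lambda\psi(x):=\mathbf E\big[\rho_{x+\sqrt\tau\xi+\tau\lambda\mathbf 1}(\psi)\big],\qquad x\in C .$$

If $X\sim\nu_{\lambda,0}$ and $Y=X+\sqrt\tau\xi$, then the law of $X$ given $Y$ is $\rho_{Y+\tau\lambda\mathbf 1}$. Hence $Q_\lambda$ preserves $\nu_{\lambda,0}$, and likewise $Q_0$ preserves $\pi$.

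Write $U_a\psi(x):=\psi(x+a\mathbf 1)$. Suppose $a\ge0$ and $y'\le y+a\mathbf 1$. Then $\rho_{y'}$ and the translate of $\rho_y$ by $a\mathbf 1$ satisfy the condition of Lemma 2. Indeed, their Gaussian centers are ordered, and for $x\in C_{[0,1]}$ and $z\in C_{[a,a+1]}$ we have $x\wedge z\in C_{[0,1]}$ and $x\vee z\in C_{[a,a+1]}$.

Thus $\rho_{y'}(\psi)\le\rho_y(U_a\psi)$ for bounded increasing $\psi$. It follows that $Q_\lambda\psi$ is increasing and that $U_aQ_\lambda\psi\le Q_0U_{a+\tau\lambda}\psi$. By induction, $Q_\lambda^k\bar\varphi\le Q_0^kU_{k\tau\lambda}\bar\varphi$. Averaging under $\nu_{\lambda,0}$ gives

$$\nu_{\lambda,0}(\varphi)\le\nu_{0,k\tau\lambda}(\bar\varphi)+\|\nu_{\lambda,0}Q_0^k-\pi\|_{\mathrm{TV}} .$$

It remains to bound the last term.

First suppose $\tau=n$. Two Gaussians with covariance $nI$ and centers in the unit cube are at total variation distance at most $1/2$. So $Q_0$ halves total variation distances, and the term is at most $2^{-k}$.

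Now suppose $\tau=L^2$ with $L:=1+n\beta$. Let $\Phi$ be the standard normal distribution function, and substitute

$$x_i=L\,\Phi(z_i)-i\beta .$$

This map is $(L/2)$-Lipschitz. It sends the standard Gaussian to the uniform distribution on a box containing the unit cube. The conditions $0\le x_i\le1$ become interval conditions on $z_i$. A constraint $x_a-x_b\le s_{ab}$ becomes

$$\Phi(z_b)-\Phi(z_a)\ge c_{ab},\qquad c_{ab}:=\frac{(b-a)\beta-s_{ab}}L\ \ge\ 0 .$$

If $c_{ab}=0$, this is a halfspace. Otherwise it is a superlevel set of the Gaussian measure of the interval $[z_a,z_b]$. That measure is a marginal of a log-concave function and hence log-concave in $(z_a,z_b)$ (Prékopa, 1973).

The preimage of $S_\beta$ is therefore convex, and Lemma 3 gives $\mathcal W_2(\mu,\pi)^2\le(\tau/2)\,\mathrm{KL}(\mu\|\pi)$. Let $\gamma$ be the law of $\sqrt\tau\xi$. By data processing, and then by joint convexity of relative entropy applied to an optimal coupling,

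$$\mathrm{KL}(\mu Q_0\|\pi)\le\mathrm{KL}(\mu*\gamma\,\|\,\pi*\gamma)\le\frac{\mathcal W_2(\mu,\pi)^2}{2\tau}\le\frac14\,\mathrm{KL}(\mu\|\pi).$$

Since $\mathrm{KL}(\nu_{\lambda,0}\|\pi)\le\lambda n\le n$, Pinsker's inequality bounds the term by $\sqrt n\,2^{-k}$. □

### 4.4 The Running Time

**Theorem 13.** *For every poset, every relaxation, and every $\beta\in[0,1]$, monotone CFTP for the continuous relocation chain on $S_\beta$ makes*

$$O\big(n^4\min\{(1+n\beta)^2,\,n\}\log^4n\big)$$

*transitions in expectation. If the relaxation is empty, it makes $O(n^4\log^4n)$ transitions for every $\beta$.*

*Proof.* We prove the bound $O(n^2\tau\omega^{-2}\log^4n)$. Both claims follow: always $\omega\ge h>1/(32n)$, and for the empty relaxation $\tau/\omega^2\le(1+n\beta)^2/\max\{h,\beta\}^2=O(n^2)$.

Put $D:=2N\tau$ and $T:=\lceil448NnD/(h\omega^2)\rceil$. For an increasing $\varphi:S_\beta\to[0,1]$, define

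$$\varphi_i:=K^{(N-i)T}\varphi,\qquad p_i:=\nu_{0,2^{-i}}(\bar\varphi_i),\qquad\lambda_i:=2^{-i}/D\qquad(0\le i\le N).$$

For $i\ge1$, apply in turn Lemma 2, Lemma 11, and Lemma 12 with $k=2N$:

$$p_{i-1}\le\nu_{\lambda_i,2^{1-i}}\big(\overline{K^T\varphi_i}\big)\le\nu_{\lambda_i,0}(\varphi_i)+\frac1{16N}\le p_i+\frac2{16N}.$$

Every point of $S_\beta+\mathbf 1$ is clipped to $\mathbf 1$, so $p_0=K^{NT}\varphi(\mathbf 1)$. The sets $S_\beta$ and $S_\beta+h\mathbf 1$ both contain $(1-h)S_\beta+h\mathbf 1$, so $p_N\le\pi(\varphi)+nh\le\pi(\varphi)+1/16$. With $t_0:=NT=O(n^2\tau\omega^{-2}\log^3n)$, we conclude that

$$K^{t_0}\varphi(\mathbf 1)\le\pi(\varphi)+1/4 .$$

Applying this to the dual posets through $x\mapsto\mathbf 1-x$ gives $K^{t_0}\varphi(\mathbf 0)\ge\pi(\varphi)-1/4$. Hence $t_0$ transitions halve the range of every increasing function. For $t=jt_0$ we get

$$\mathbf E\big[g(X^1_t)-g(X^0_t)\big]\le n2^{-j}.$$

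It remains to pass from closeness to equality. Every coordinate of $X^0_t$ and $X^1_t$ is $0$, $1$, or one of the $t$ proposals. The probability that two of these $t+2$ numbers are within distance $\eta$ is at most $(t+2)^2\eta$. Outside this event, $X^0_t\ne X^1_t$ implies $g(X^1_t)-g(X^0_t)\ge\eta$. By Markov's inequality,

$$\Pr(X^0_t\ne X^1_t)\le(t+2)^2\eta+n2^{-j}/\eta .$$

Take $\eta:=1/(4(t+2)^2)$. As $t_0$ is polynomially bounded in $n$, some $j=O(\log n)$ makes the right side at most $1/2$.

Disjoint blocks of $t$ transitions are independent, and each gives a constant map with probability at least $1/2$. The doubling in CFTP costs only a constant factor, so the expected number of transitions is $O(t)$. □

Since $r\le\ln n!$, the scheme draws $O(\varepsilon^{-2}n^2\log^2n\log\delta^{-1})$ samples in expectation. Together with Theorems 9 and 13, this gives our main conclusion.

**Corollary 14** (The exponent)**.** *With the empty relaxation, the relaxation TPA makes $O(\varepsilon^{-2}n^6\log^6n\log\delta^{-1})$ transitions in expectation on every poset. With an arbitrary relaxation it makes $O(\varepsilon^{-2}n^7\log^6n\log\delta^{-1})$.*

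*Consequently, fix $M$, $\varepsilon$, and $\delta$, and give the scheme the best $M$-simple relaxation of each input. Its worst-case expected number of transitions, over posets with at most $n$ elements, is then $\Omega(n^6)$ and $O(n^6\log^6n)$.*

## 5. The Slowest Poset at Zero Slack

At $\beta=0$ the chain samples from the order polytope and thus generates uniform linear extensions. By Proposition 8 and Theorem 13, its worst-case cost is $n^4$ up to a factor of $O(\log^4n)$. For one natural measure of progress, we can identify a slowest poset exactly.

**Proposition 15.** *Let $\beta=0$ and $t\ge0$. Among posets on $n$ elements, the linear order maximizes $\mathbf E\|X^1_t-X^0_t\|_1$.*

*Proof.* Let $K'$ be obtained from $K$ by also rejecting every move that changes the sorted order of the coordinates. A move that preserves this order is always feasible. So under $K'$ the sorted vector evolves as the relocation chain of the linear order. Since sorting is an increasing map, each $K'^jg$ agrees almost everywhere with an increasing function.

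For bounded increasing $f$ and $\psi$, the form $\langle f,(I-K)\psi\rangle$ in $L^2(\pi)$ integrates $\frac12(f(y)-f(x))(\psi(y)-\psi(x))$ over the accepted moves $x\to y$. The two states are comparable, so the integrand is nonnegative. Discarding moves therefore gives $\langle f,K\psi\rangle\le\langle f,K'\psi\rangle$. As $K$ is self-adjoint and preserves monotonicity, induction yields

$$\langle f,K^tg\rangle\le\langle f,K'^tg\rangle .$$

Let $f$ be the normalized indicator of $[1-\eta,1]^n$, and let $\eta\to0$. Two relocation chains that start within $\ell_\infty$ distance $\eta$ make the same first $t$ decisions with probability at least $1-2\eta t$, and in that case they stay within distance $\eta$. So the two sides converge to $\mathbf E[g(X^1_t)]$ for $P$ and for the linear order, respectively.

Thus the linear order maximizes $\mathbf E[g(X^1_t)]$. By duality it minimizes $\mathbf E[g(X^0_t)]$. Finally, $\|X^1_t-X^0_t\|_1=g(X^1_t)-g(X^0_t)$. □

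## 6. Discussion

Two features together make an instance hard for the relaxation TPA. The poset is long and narrow, so coordinates move rarely and by small amounts. It also contains, at every height, a pattern that no simple relaxation can keep. Stacks are not intrinsically hard to count: for fixed $w$, dynamic programming without a table limit handles them in polynomial time. Our constants are not optimized, and the bounds do not predict where the asymptotic behavior becomes visible in experiments.

We did not determine the exact exponent for the particular relaxations that the published heuristics select; it lies between 6 and 7. The factor of $n$ is lost because hard constraints can create windows much shorter than the slack. Does the bound $O(n^4\log^4n)$ per sample hold for every relaxation?

Theorem 9 also restricts the ways in which the scheme can be accelerated. An exponent below 5 requires richer relaxations, fewer independent exact samples, or updates outside the class of Section 3.3, such as nonlocal or nonreversible ones. Whether some coordinate sampler attains the exponent 5 on all posets remains open.

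## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 1

The pilot runs produce a number $r'\ge1$ that exceeds an unbiased estimate of $r$, so $\mathbf E[r']\ge r$. Put $\varepsilon_0:=\ln(1+\varepsilon)\le\varepsilon$.

The basic rule takes $m\ge2r'\varepsilon_0^{-2}\ln(4/\delta)$, which suffices.

The enhanced rule takes $m$ such that $m\varepsilon_0\ge1$, and such that a Poisson variable with mean $mr'$ is within $m\varepsilon_0$ of its mean with probability at least $1-\delta\ge3/4$. This range contains at most $2m\varepsilon_0+1\le3m\varepsilon$ integers. By Stirling's formula applied at the mode, each has probability at most $(3mr')^{-1/2}$. Hence $3m\varepsilon(3mr')^{-1/2}\ge3/4$, and so $m\ge3r'/(16\varepsilon^2)\ge r'/(6\varepsilon^2)$. □

### A.2 Proof of Lemma 6

Let $x\in S_\beta$ and put $y_b:=\max\{x_a:a\preceq b\}$. Then $x_b\le y_b\le x_b+\beta$, and $y$ respects $P$. Choose a linear extension $v_1,\dots,v_n$ along which $y$ is nondecreasing. It satisfies

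$$x_{v_i}\le x_{v_j}+\beta\qquad\text{for all }i<j.\tag{5}$$

So $S_\beta$ is covered by $\ell(P)$ subsets of the unit cube of the form (5).

Fix one of them. Put $z_0:=0$, $z_j:=\max\{z_{j-1},x_{v_j}\}$, and $u_j:=x_{v_j}-z_{j-1}$. The map $x\mapsto u$ is triangular and preserves volume. We have $u_j\ge-\beta$ and $\sum_j\max\{u_j,0\}=z_n\le1$.

If $u_j>2\beta$, then by (5) no coordinate lies strictly between $z_{j-1}$ and $x_{v_j}-\beta$. Hence a wide gap starts at $z_{j-1}$, and different such $j$ give different gaps.

The set on which exactly $k$ of the $u_j$ exceed $2\beta$ has volume at most $\binom nk(3\beta)^{n-k}/k!$. Since $\operatorname{vol}S_\beta\ge\ell(P)/n!$, the probability of having fewer than $n/2$ wide gaps is at most

$$\sum_{k<n/2}\binom nk(3\beta n)^{n-k}\le2^n\,16^{-n/2}=2^{-n}.\qquad\square$$

### A.3 Proof of Lemma 10

Put $z:=x\wedge\mathbf 1$ and fix a coordinate $i$. On both sides of the claimed inequality, upward moves contribute nonnegative terms and downward moves contribute nonpositive terms.

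Suppose $z$ can move up to $u\le1$. Then $z_i=x_i<u$. For each constraint $x_i-x_b\le s_{ib}$ we have $u\le z_b+s_{ib}\le x_b+s_{ib}$. So $x$ can make the same move in $C_J$, with the same contribution.

Suppose $x$ can move down to $u$. If $u\ge1$, the contribution is zero. Otherwise $0\le u<z_i$, and for each constraint $x_a-x_i\le s_{ai}$ we have $u\ge x_a-s_{ai}\ge z_a-s_{ai}$. So $z$ can make the same move in $S_\beta$, with the same contribution.

Thus every positive term on the left also occurs on the right, and every negative term on the right also occurs on the left. □

## References

Brightwell, G., & Winkler, P. (1991). Counting linear extensions. *Order*, *8*(3), 225–242.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, *214*, 547–563.

Caputo, P., Martinelli, F., & Toninelli, F. L. (2012). Mixing times of monotone surfaces and SOS interfaces: A mean curvature approach. *Communications in Mathematical Physics*, *311*, 157–189.

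Chen, Y., Chewi, S., Salim, A., & Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. In *Proceedings of COLT 2022*.

Dushnik, B., & Miller, E. W. (1941). Partially ordered sets. *American Journal of Mathematics*, *63*(3), 600–610.

Fill, J. A., & Kahn, J. (2013). Comparison inequalities and fastest-mixing Markov chains. *Annals of Applied Probability*, *23*(5), 1778–1816.

Gao, J. (2015). Quantum union bounds for sequential projective measurements. *Physical Review A*, *92*, 052331.

Huber, M. (2014). Near-linear time simulation of linear extensions of a height-2 poset with bounded interaction. *Chicago Journal of Theoretical Computer Science*, Article 03.

Huber, M., & Schott, S. (2010). Using TPA for Bayesian inference. *Bayesian Statistics*, *9*, 257–282.

Karlin, S., & Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, *10*(4), 467–498.

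Kook, Y., & Vempala, S. S. (2026). Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.

Lee, Y. T., Shen, R., & Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. In *Proceedings of COLT 2021*.

Narayanan, H., Rajaraman, A., & Srivastava, P. (2025). Sampling from convex sets with a cold start using multiscale decompositions. *Probability Theory and Related Fields*, *191*, 1169–1232.

Peres, Y., & Winkler, P. (2013). Can extra updates delay mixing? *Communications in Mathematical Physics*, *323*, 1007–1016.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, *34*, 335–343.

Preston, C. J. (1974). A generalization of the FKG inequalities. *Communications in Mathematical Physics*, *36*, 233–241.

Propp, J. G., & Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, *9*(1–2), 223–252.

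Randall, D., & Winkler, P. (2005). Mixing points on an interval. In *Proceedings of ANALCO 2005*.

Sasada, M. (2015). Spectral gap for stochastic energy exchange model with nonuniformly positive rate function. *Annals of Probability*, *43*(4), 1663–1711.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, *6*(3), 587–600.

Talvitie, T., & Koivisto, M. (2024). Approximate counting of linear extensions in practice. *Journal of Artificial Intelligence Research*, *81*, 643–681.

Trotter, W. T., & Moore, J. I. (1977). The dimension of planar posets. *Journal of Combinatorial Theory, Series B*, *22*(1), 54–67.

Wang, H. (2026). Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829.
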